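# Bounded-Order Node Deletions Approximately Determine the Eigendrop of an Undirected Graph up to Its Spectral Gap

Claude

*Autonomous unpublished manuscript*

## Abstract

Spectral suppression deletes $k$ nodes to lower the largest eigenvalue of a network. When this *eigendrop* is a black box, one would like to simulate only small groups of nodes and predict the rest. Recent certificates for this practice assume that the objective is close to a low-order polynomial. We show that the assumption can fail and that it is not needed.

Consider any undirected graph with nonnegative weights and a known lower bound $\gamma>0$ on its spectral gap. For every $\varepsilon>0$ there is an order $d(\varepsilon)$ such that the eigendrops of sets of at most $d(\varepsilon)$ nodes determine $\min\{\text{eigendrop},\gamma\}$ for every set, within a factor $1\pm\varepsilon$. The order depends on neither the graph nor the size of the set. The cap is sharp: if the optimum exceeds $\gamma$ by any fixed factor, finding a drop above $\gamma$ can take exponentially many feasible queries. Our order is very large and our estimator is not polynomial-time, so the guarantee concerns simulator calls. For drops up to $\gamma/2$, exact single and pair queries already give the reciprocal of the drop within $O(1/\gamma)$ by an explicit formula.

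## 1 Introduction

A planner can afford to test candidate changes alone or in small groups, but must deploy many at once. Small tests are useful only if they constrain what large groups do.

Anonymous (2026) builds a post-screening system on such tests. It queries small groups from a shortlist, recovers a polynomial surrogate by Möbius inversion, and bounds the loss of the chosen deployment. The bounds depend on the uniform distance from the true objective to a low-order polynomial. That paper obtains this distance by exhaustive enumeration, which is the cost the surrogate is meant to avoid. One of its two main objectives is spectral suppression, where pair queries prove very accurate in experiments. Do small queries control the eigendrop of large sets in general, or were those graphs favorable?

We show that they control it in general, exactly up to the spectral gap. The reason is not that high-order interactions are small, since they can be as large as the objective itself. Rather, the low-order interactions approximately determine their total.

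All results concern node deletion in undirected graphs with nonnegative weights and spectral gap at least a known $\gamma$. Our contributions are:

1. **Bounded-order recovery.** Queries of an order depending only on $\varepsilon$, answered to inverse-polynomial relative precision, give the eigendrop capped at $\gamma$ within $1\pm\varepsilon$ on all deployments. For drops up to $\gamma/2$, the order is polynomial in $1/\varepsilon$. No sparsity, locality, or model-fit assumption is used.
2. **A pairwise formula.** For drops up to $\gamma/2$, exact pair queries give the reciprocal drop within $O(1/\gamma)$, for sets of any size.
3. **An outside certificate without a comparator.** One call per omitted candidate bounds the full-library optimum, provided the resulting total stays below the cap.
4. **Limits.** The cap at $\gamma$ cannot be raised. Polynomial surrogates can need order $\Omega(\sqrt k)$ even far below the gap. Every estimator needs order $\Omega(\log(1/\varepsilon))$.

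## 2 Related Work

**Spectral intervention.** Standard predictions of the eigendrop use first- or second-order perturbation around the Perron vector (Restrepo et al., 2006; Milanese et al., 2010). NetShield maximizes a pairwise score of this kind, and its guarantee is for that score (Tong et al., 2010). Avena et al. (2026) improve its search with random forests. Saha et al. (2015) approximate the number of deletions needed to reach a target eigenvalue. These methods read the weighted graph. We see only objective values and bound the error in the true eigendrop of every set.

**Eigenvalues and capacity.** Capacity governs the eigenvalue shift caused by a small hole (Courtois, 1995). Aldous and Brown (1992) compare Dirichlet eigenvalues with stationary hitting times, with error set by the relaxation time; see Berestycki et al. (2026) for refinements. Benjamini et al. (1995) estimate hitting probabilities within a factor two by a two-point kernel. These results are the closest precedents for Theorem 3, whose new step is to recover the kernel from eigenvalue queries alone. Theorem 1 then removes the error floor set by the relaxation time.

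**Large sets from small queries.** For arbitrary unions of $k$ events, constant-factor inclusion–exclusion needs order $\Omega(\sqrt k)$ (Linial and Nisan, 1990). Monotone submodular functions on $r$ elements cannot be approximated everywhere within $o(\sqrt r/\log r)$ from polynomially many queries (Goemans et al., 2009). The capped eigendrop escapes both barriers.

Our proof uses several classical ideas: the spectral shift function (Krein, 1953), last-exit equilibrium measures (Chung, 1973), an exponential-moment bound in the style of Khas'minskii (1959), and extrapolation of Taylor series through a conformal map (see Barvinok, 2016).

## 3 Recovery up to the Spectral Gap

### 3.1 Query contract

A *$\gamma$-network* is a symmetric matrix $A$ with nonnegative entries, indexed by a finite set $V$, with $\lambda_1(A)-\lambda_2(A)\ge\gamma>0$. Loops and disconnected graphs are allowed. The objective is

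$$F(U)=\lambda_1(A)-\lambda_1(A_{V\setminus U}).$$

It is monotone, and $F(\varnothing)=0$. The library is a proper subset of $V$ containing a shortlist $S$ of size $r$. Deployments range over $\mathcal X_k(S)=\{B\subseteq S:|B|\le k\}$. The algorithm knows $\gamma$ and otherwise sees $A$ only through answers $y_U\approx F(U)$. For a margin $\alpha$, put

$$F_\alpha=\min\{F,(1-\alpha)\gamma\}.$$

Candidates with $F(\{i\})=0$ do not affect $\min\{F,\gamma\}$ (Appendix A.1), and we discard them. The letters $C,c$ denote absolute positive constants.

The estimator has three parts, stated in units where $\gamma=1$.

**Pair kernel.** With $\tau_i=1/y_{\{i\}}$ and $\tau_{ij}=1/y_{\{i,j\}}$, define

$$\widehat K_{ii}=\tau_i,\qquad \widehat K_{ij}=\tau_{ij}-\sqrt{(\tau_i-\tau_{ij})_+(\tau_j-\tau_{ij})_+}.$$

**Reweighted Möbius sums.** Given $\varepsilon,\alpha\in(0,\tfrac12]$, set

$$\eta=\frac\alpha2,\quad \beta=\frac{\eta^2}{32},\quad z_0=\Big(\frac{2400}{\beta\varepsilon}\Big)^{4/\beta},\quad T=\frac{10^5z_0^2}{\eta^2},\quad \Lambda=(6z_0T)^{8/\beta},\quad d=\lceil\Lambda^2\rceil .$$

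On the unit disc, let

$$z(\xi)=\frac1{2T}\Big(\cosh\big(\tfrac\beta4\operatorname{artanh}\xi\big)-1\Big),$$

and let $\xi_0\in(0,1)$ solve $z(\xi_0)=z_0$. For $v\in[0,1]^W$ and $U\subseteq W$, let $\rho_U(v)$ be the degree-$2d$ Taylor polynomial at $0$ of $\prod_{j\in U}(1-e^{-v_jz(\xi)})$, evaluated at $\xi_0$. Define

$$\widehat\theta_U=\sum_{U'\subseteq U}(-1)^{|U\setminus U'|}\frac{y_{U'}}{1+y_{U'}},\qquad \widehat G_v(W)=\sum_{U\subseteq W,\ |U|\le d}\rho_U(v)\,\widehat\theta_U .$$

**Admissible weights.** Let $N=\lceil kz_0^2\rceil$. For $w\in\{0,\frac1N,\dots,1\}^W$, write $\mu_j=w_jy_{\{j\}}$ and $|\mu|=\sum_j\mu_j$. Call $w$ *admissible* if

$$|\mu|\le4\qquad\text{and}\qquad\mu^\top\widehat K\mu\le 200|\mu|/\eta .$$

A *trimming* of $w$ sets to zero its entries on a set $Z$ with $\mu(Z)\le|\mu|/z_0^2$.

> **Algorithm 1: Reweighted Möbius recovery**
>
> 1. Query every $U\subseteq S$ with $|U|\le\min\{d,k\}$. For these sets put $\mathrm{Est}(U)=y_U$.
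> 2. For $d<|W|\le k$, let $Y(W)=\max_w\min_v\widehat G_v(W)$, over admissible $w$ and trimmings $v$ of $w$. Clip $Y(W)$ to $[0,\frac12]$ and put $\mathrm{Est}(W)=Y(W)/(1-Y(W))$.
> 3. Define $\widehat F(B)=\min\{1-\alpha,\ \max_{W\subseteq B}\mathrm{Est}(W)\}$.
> 4. Return $\widehat F$ and a maximizer $\widehat B$ of $\widehat F$ over $\mathcal X_k(S)$.

### 3.2 Bounded-order recovery

The queries are those of an order-$d$ Möbius surrogate on the complete interaction graph. Only the way the coefficients are added has changed.

**Theorem 1 (Recovery up to the gap).** *Let $\varepsilon,\alpha\in(0,\frac12]$. The order above satisfies $d\le(1/(\varepsilon\alpha))^{C/\alpha^4}$. Take any $\gamma$-network, shortlist $S$, and budget $k$. Suppose the answers satisfy $e^{-\delta}F(U)\le y_U\le e^{\delta}F(U)$ with $\delta\le(8k)^{-d}$. Then*

$$|\widehat F(B)-F_\alpha(B)|\le\varepsilon F_\alpha(B)\qquad\text{for every }B\in\mathcal X_k(S).$$

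*Algorithm 1 makes at most $(r+1)^d$ nonadaptive calls, all on feasible sets.*

Taking $\alpha=\varepsilon$ gives $\min\{F,\gamma\}$ within $1\pm2\varepsilon$. Taking $\alpha=\frac12$ gives an order polynomial in $1/\varepsilon$.

With $k=r$, the theorem becomes a rigidity statement about matrices. If two $\gamma$-networks have the same eigendrops on all subsets of $S$ of size at most $d$, then their capped eigendrops nearly agree on all $2^r$ subsets. The two networks may have different sizes and no edge in common.

The proof has three steps. First, we expand $F/(1+F)$ as a geometrically convergent series of signed hitting probabilities. Next, we delete a random subset of $B$, sampled according to the equilibrium measure. Its expected value is analytic and bounded on a domain of sampling intensities that depends on neither the graph nor $|B|$. Finally, a bounded intensity already captures almost all of $F(B)$, so boundedly many Taylor coefficients suffice. The max–min in step 2 removes the need to know the equilibrium measure.

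**Corollary 2 (Deployment).** *Let $\mathrm{OPT}=\max_{\mathcal X_k(S)}F$. Under the hypotheses of Theorem 1,*

$$F(\widehat B)\ge(1-2\varepsilon)\min\{\mathrm{OPT},(1-\alpha)\gamma\}.$$

*In particular, if $\mathrm{OPT}\le\gamma$ and $\alpha=\varepsilon$, then $r^{O_\varepsilon(1)}$ calls give a $(1-3\varepsilon)$-optimal deployment for every $k$.*

### 3.3 What pair queries already determine

The order in Theorem 1 is far too large for practice. When the drop is small relative to the gap, order two is enough.

**Theorem 3 (Pairwise recovery).** *In a $\gamma$-network with exact answers, let $B$ be a nonempty set of retained candidates with $F(B)\le\gamma/2$. Let $h$ be any probability vector on $B$ with $\min_{i\in B}(\widehat Kh)_i\ge h^\top\widehat Kh$. Then*

$$\Big|h^\top\widehat Kh-\frac1{F(B)}\Big|\le\frac C\gamma .$$

Every local minimizer of $h^\top\widehat Kh$ on the simplex qualifies. If $\widehat K_{BB}\,x=\mathbf 1$ has a nonnegative solution, then $x/\sum_ix_i$ qualifies and the predicted drop is $\sum_ix_i$. The relative error in $1/F(B)$ is at most $CF(B)/\gamma$, however large $B$ is and however strongly its nodes interact.

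### 3.4 Outside-shortlist certificate

The same structure bounds what screening may have excluded.

**Theorem 4 (Outside bound).** *In a $\gamma$-network, if $\sum_lF(U_l)\le\Sigma<\gamma$, then*

$$F\Big(\bigcup_lU_l\Big)\le\frac{\Sigma}{(1-\sqrt{\Sigma/\gamma})^2}.$$

To apply this after Algorithm 1, let $u_j=\max_{\mathcal X_j(S)}\widehat F/(1-\varepsilon)$. Let $c_{(1)}\ge c_{(2)}\ge\cdots$ be upper bounds on the singleton drops of the omitted candidates, padded with zeros. Put

$$\Sigma=\max_{0\le j\le k}\big(u_{k-j}+c_{(1)}+\dots+c_{(j)}\big).$$

If $\Sigma<(1-\alpha)\gamma$, Theorem 1 gives $F=F_\alpha\le u_j$ on $\mathcal X_j(S)$. Split any deployment into its shortlisted part and its omitted singletons. Theorem 4 then bounds the full-library optimum, with no unmeasured model-error term.

## 4 Limits

Three constructions show which features of Theorem 1 are forced.

**Proposition 5 (The gap is the threshold).** *For every $\alpha>0$ and $2\le k\le r$, there is a family of $\gamma$-networks with $\mathrm{OPT}=(1+\alpha)\gamma$ and the following property. Suppose a randomized algorithm makes exact queries of size at most $k$ and, on each member, returns a deployment of value above $\gamma$ with probability at least $\frac12$. Then it needs at least $\frac12\binom{r-1}{k-1}-1$ calls in the worst case.*

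For $k\approx r/2$, the cost of arbitrarily accurate optimization therefore changes from polynomial to exponential at $\mathrm{OPT}=\gamma$.

**Proposition 6 (Polynomial surrogates fail).** *For every $k$ and $a\in(0,\gamma/2]$, there is a $\gamma$-network with $r=k$ and $\mathrm{OPT}\le a$ on which every polynomial of degree below $c\sqrt k$ has uniform error at least $a/4$.*

At such orders, the comparator error $\varepsilon^\star_{H,d}(F)$ of Anonymous (2026) is thus a constant fraction of the optimum for every interaction graph $H$. Theorems 1 and 3 apply to the same network.

**Proposition 7 (The order must grow with accuracy).** *For every $d\ge1$, there are two $\gamma$-networks with equal eigendrops on all shortlist subsets of size at most $d$, and a set $B$ whose drop is at most $\gamma/2$ in both, such that any common prediction of $F(B)$ has relative error at least $500^{-d-2}$ in one of them.*

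## 5 Conclusion

For node deletion in nonnegatively weighted undirected graphs, bounded-order queries approximately determine the eigendrop up to the spectral gap, and in general no further. A single promise about the unmodified graph replaces a model-fit assumption over all deployments.

The result is about information. We report no experiments and have not optimized constants. Evaluating $\widehat F(B)$ examines $k^{O(k)}$ weight vectors for fixed $\varepsilon$ and $\alpha$. For drops up to $\gamma/2$, the best order lies between $\log(1/\varepsilon)$ and a polynomial in $1/\varepsilon$. That rate, efficient evaluation, directed graphs, and edge deletions remain open.

## Appendix A. Proofs

### A.1 Reduction to a reversible chain

Scale so that $\gamma=1$. Exactly one connected component has top eigenvalue $\lambda_1$, and the others have top eigenvalue at most $\lambda_1-1$. Consider the eigendrop of that component, taken to be $\infty$ if all of it is deleted. It is at least $F$, and the two agree whenever either is below $1$. By Perron–Frobenius, $F(\{i\})>0$ exactly for the nodes of that component. The proofs of Theorems 1, 3, and 4 use only values below $1$ and the fact that the other values are at least $1$. We may therefore assume that $A$ is connected.

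Let $u>0$ be the unit Perron vector, and set

$$\pi=u^2,\qquad L=\operatorname{diag}(u)^{-1}(\lambda_1I-A)\operatorname{diag}(u).$$

Then $-L$ generates a continuous-time Markov chain that is reversible with respect to $\pi$. Inner products are in $L^2(\pi)$. The operator $L$ has orthonormal eigenfunctions $\phi_1=1,\phi_2,\dots$ with eigenvalues $0=\gamma_1<1\le\gamma_2\le\cdots$.

Let $L_U$ be the compression of $L$ to functions vanishing on $U$. Its least eigenvalue is $F(U)$. The hitting time $\sigma_U$ satisfies $\Pr_\pi(\sigma_U>t)=\langle1,e^{-tL_U}1\rangle$, where operators on that subspace are extended by zero. A unit ground state $f$ of $L_U$ has $F(U)=\langle f,Lf\rangle\ge1-\langle f,1\rangle^2$. This gives the Aldous–Brown bounds

$$(1-F(U))\,e^{-tF(U)}\le\Pr\nolimits_\pi(\sigma_U>t)\le e^{-tF(U)}.\tag{1}$$

Let $b_q(U)$ be the probability that the stationary chain hits $U$ before an independent exponential time of rate $q$. It is subadditive in $U$. Integrating (1) gives

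$$\frac{F(U)}{q+F(U)}\le b_q(U)\le\frac{(1+q)F(U)}{q+F(U)}.\tag{2}$$

Write $b(U)=b_1(U)$. Then $F(U)/2\le b(U)\le2F(U)$ whenever $F(U)\le1$.

A *run* is the chain killed at rate $1$, and $\mathcal R$ is the set of nodes it visits. For $0\le s<1$, define

$$G_{xj}=\sum_{m\ge1}\frac{\phi_m(x)\phi_m(j)}{1+\gamma_m},\qquad K^s_{xj}=\sum_{m\ge2}\frac{\phi_m(x)\phi_m(j)}{\gamma_m-s}.$$

A run from $x$ spends expected time $G_{xj}\pi(j)$ at $j$. Hence $G$ has nonnegative entries, and $G_{xj}=\Pr_x(j\in\mathcal R)G_{jj}$. Averaging over $x\sim\pi$ gives

$$G_{jj}=1/b(j),\qquad \Pr\nolimits_x(j\in\mathcal R)=G_{xj}\,b(j).\tag{3}$$

For a probability vector $h$, comparison of the spectral sums gives

$$0\le h^\top Gh-1\le h^\top K^0h\le2h^\top Gh,\qquad 0\preceq K^s-K^0\preceq sK^s.\tag{4}$$

### A.2 The pair kernel

Suppose $s=F(U)\in(0,1)$. Take a ground state $f\ge0$ of $L_U$ with $\langle1,f\rangle=1$. The function $(L-s)f$ vanishes off $U$. At $i\in U$ it equals $-\nu_i/\pi(i)$ for some $\nu_i\ge0$. Pairing with each $\phi_m$ gives $\sum_i\nu_i=s$ and $f=1-K^s\nu$. Thus $h^U=\nu/s$ is a probability vector on $U$, and

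$$(K^sh^U)_i=1/s\qquad(i\in U).\tag{5}$$

**Lemma 8.** *Let $0<\eta\le\frac12$ and $F(W)\le1-\eta$. With exact answers, all probability vectors $h,h'$ on $W$ satisfy*

$$|h^\top(\widehat K-K^0)h'|\le1+\frac{23}\eta\sqrt{F(W)}\Big(\sqrt{h^\top Gh}+\sqrt{h'^\top Gh'}\Big).$$

*Proof.* Fix $i\ne j$ in $W$, and write $s_i=F(\{i\})$ and $s=F(\{i,j\})$. By (5), $K^{s_i}_{ii}=\tau_i$. Also by (5), the $2\times2$ matrix $M=K^s_{\{i,j\}}-\tau_{ij}\mathbf 1\mathbf 1^\top$ has a nonzero nonnegative null vector. The spectral sums give

$$0\le K^s_{ii}-K^{s_i}_{ii}\le\frac{s-s_i}{1-s}\,\tau_i=\frac s{1-s}(\tau_i-\tau_{ij}).$$

Hence $\tau_i-\tau_{ij}\le M_{ii}\le(\tau_i-\tau_{ij})/(1-s)$, and likewise for $j$. The null vector forces $M_{ij}=-\sqrt{M_{ii}M_{jj}}$. So the square root in $\widehat K_{ij}$ lies between $(1-s)|M_{ij}|$ and $|M_{ij}|$, and

$$0\le\widehat K_{ij}-K^s_{ij}\le s|M_{ij}|=1-sK^s_{ij}.$$

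The outer inequalities also hold for $i=j$, with $s=s_i$.

Put $g_{i,n}=\sum_{m\ge2}\gamma_m^{-n}\phi_m(i)\phi_m$, so that $K^s_{ij}=\sum_{n\ge0}s^ng_{i,n+1}(j)$. Then

$$|\widehat K_{ij}-K^0_{ij}|\le1+\sum_{n\ge1}s^n\big(|g_{i,n}(j)|+|g_{i,n+1}(j)|\big).$$

If $s_j\le s_i$, then $s\le2b(\{i,j\})\le2b(i)+2b(j)\le8s_i$. By symmetry, in all cases $|\widehat K_{ij}-K^0_{ij}|\le1+e_i(j)+e_j(i)$, where

$$e_i=8s_i\sum_{n\ge1}(1-\eta)^{n-1}\big(|g_{i,n}|+|g_{i,n+1}|\big).$$

Taking absolute values does not increase the form $\langle g,(I+L)g\rangle$. Cauchy–Schwarz therefore gives

$$\Big(\sum_jh_j|g_{i,n}(j)|\Big)^2\le h^\top Gh\,\langle g_{i,n},(I+L)g_{i,n}\rangle\le h^\top Gh\cdot2K^0_{ii}\le\frac{2h^\top Gh}{s_i}.$$

Thus $\sum_jh_je_i(j)\le16\sqrt2\,\eta^{-1}\sqrt{s_i\,h^\top Gh}$. Use $s_i\le F(W)$ and average over the other index. ∎

**Proof of Theorem 3.** Put $s=F(B)$ and $\tau=1/s\ge2$. By (5),

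$$h^\top K^sh=\tau+(h-h^B)^\top K^s(h-h^B).$$

So $h^\top K^sh=\chi^2\tau$ for some $\chi\ge1$. By (4), $h^\top Gh\le2\chi^2\tau$ and $(h^B)^\top Gh^B\le2\tau$. Also by (4),

$$h^\top(K^s-K^0)h\le\chi^2,\qquad|(h^B)^\top(K^s-K^0)h|\le\chi.$$

Apply Lemma 8 with $\eta=\frac12$, and use the hypothesis on $h$ for the middle inequality:

$$\chi^2(\tau-1)-133\chi\ \le\ h^\top\widehat Kh\ \le\ (h^B)^\top\widehat Kh\ \le\ \tau+133\chi .$$

Since $\tau\ge2$, this forces $\chi^2\le2+266\chi$, so $\chi\le267$. The same display now gives $|h^\top\widehat Kh-\tau|\le1+133\cdot267$. ∎

From here through Lemma 13, the parameters and answers are those of Theorem 1. We fix $W$ with $d<|W|\le k$ and $F(W)\le1-\eta$, and abbreviate $b=b(W)\le2F(W)$.

**Lemma 9.** *Every nonnegative vector $\mu$ on $W$ satisfies*

$$\mu^\top\widehat K\mu\le\frac{50}\eta\,\mu^\top G\mu,\qquad \mu^\top G\mu\le2\mu^\top\widehat K\mu+\frac{4300}{\eta^2}|\mu|^2 .$$

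*Proof.* By homogeneity, take $\mu=h$ to be a probability vector, and put $g=h^\top Gh\ge1$. Let $\tau_i$ denote the exact values. Answer errors change $(\tau_i-\tau_{ij})_+$ by at most $4\delta\tau_i$. They therefore change the product under the square root by at most $12\delta\tau_i\tau_j$, and $\widehat K_{ij}$ by at most $6\sqrt{\delta\tau_i\tau_j}$. By (2) and (3), $\tau_i\le2G_{ii}$, so

$$\Big(\sum_ih_i\sqrt{\tau_i}\Big)^2\le2k\sum_ih_i^2G_{ii}\le2kg .$$

The errors thus change $h^\top\widehat Kh$ by at most $12k\sqrt\delta\,g\le g/4$. With Lemma 8,

$$|h^\top\widehat Kh-h^\top K^0h|\le1+46\sqrt g/\eta+g/4 .$$

Both claims follow from (4). For the second, use $46\sqrt g/\eta\le g/4+46^2/\eta^2$. ∎

### A.3 Equilibrium weights

For $v\in[0,1]^W$, write $v(\mathcal R)=\sum_{j\in\mathcal R\cap W}v_j$. By (3), its potential is

$$p_v(x)=\mathbb E_x\,v(\mathcal R)=\sum_jG_{xj}b(j)v_j .$$

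Call $v$ *tame* if $p_v\le T$ on the support of $v$. Put $\kappa=1/(2T)$.

**Lemma 10.**

*(a) If $v$ is tame, then $\mathbb E_xe^{\kappa v(\mathcal R)}\le2$ for every $x$.*

*(b) There is $w^*\in[0,1]^W$ with $p_{w^*}\le1$ and $\sum_jw^*_jb(j)=b$, such that for all $z>0$,*

$$\mathbb E_\pi\big[e^{-zw^*(\mathcal R)};\ \mathcal R\cap W\ne\varnothing\big]\le b/z .$$

*Proof.* Suppose $p_v\le T'$ on the support of $v$, and let $X=v(\mathcal R)$. For $a\ge0$, stop the run when the weight of its visited set first exceeds $a$. The run is then in the support of $v$, and $X-a$ is at most the weight of the set visited from that moment on. From any start, the strong Markov property gives

$$\mathbb E(X-a)_+\le T'\Pr(X>a).\tag{6}$$

(a) Take $T'=T$. The function $\psi(a)=\mathbb E(X-a)_+$ has $\psi(0)\le T$ and $\psi\le-T\psi'$ almost everywhere. So $\psi(a)\le Te^{-a/T}$, and

$$\mathbb Ee^{\kappa X}=1+\kappa\psi(0)+\kappa^2\int_0^\infty e^{\kappa a}\psi(a)\,da\le2 .$$

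(b) Let $w^*_j$ be the probability that, for a run started at $j$, the last node of $W$ it occupies is $j$. For a run from $x$, that event has probability $\Pr_x(j\in\mathcal R)w^*_j$. Summing over $j$ gives $p_{w^*}(x)=\Pr_x(\mathcal R\cap W\ne\varnothing)$, which proves the first two claims.

For $X=w^*(\mathcal R)$ we have $\mathbb E_\pi X=b$, and (6) holds with $T'=1$. Hence

$$\Pr\nolimits_\pi(\mathcal R\cap W\ne\varnothing,\ X\le a)=b-\Pr\nolimits_\pi(X>a)\le\mathbb E_\pi\min\{X,a\}\le ab .$$

Integrate this against $ze^{-za}\,da$. ∎

### A.4 A hitting-probability series for the eigendrop

An *$m$-run set* is the union of the ranges of $m$ successive runs. The first run starts from $\pi$. Following a fixed pattern, each later run starts either where the previous one was killed or from a fresh sample of $\pi$. Each run, taken alone, therefore starts from $\pi$.

Write $\widetilde F=F/(1+F)$.

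**Lemma 11.** *On subsets of $W$ we have $\widetilde F=\sum_{n\ge1}\Theta_n$, where:*

*(i) $|\Theta_n(U)|\le4e^{-\beta n}b$.*

*(ii) $\Theta_n(U)=\sum_lc_l\Pr(\mathcal R_l\cap U\ne\varnothing)$. This is a finite sum in which neither $c_l$ nor $\mathcal R_l$ depends on $U$. Each $\mathcal R_l$ is an $m_l$-run set with $m_l\le n+1$, and $\sum_lm_l|c_l|\le4\cdot6^n$.*

*Proof.* **The spectral shift.** Let $D_U=(I+L_U)^{-1}$, extended by zero. The formula

$$\langle f,D_Uf\rangle=\max_{g|_U=0}\big(2\langle f,g\rangle-\langle g,(I+L)g\rangle\big)$$

shows that $0\preceq D_U\preceq D_\varnothing$. Let $\Pi$ project onto constants, and put $Q=I-\Pi$. The gap gives

$$QD_UQ\preceq QD_\varnothing Q\preceq\tfrac12I .$$

Let $x_1\ge x_2\ge\cdots$ and $x'_1\ge x'_2\ge\cdots$ be the eigenvalues of $D_U$ and $QD_UQ$. Cauchy interlacing gives $x_1\ge x'_1\ge x_2\ge\dots\ge x'_{|V|}=0$. Moreover,

$$x_1'\le\tfrac12,\qquad x_1=\frac1{1+F(U)}\ge\frac12+\frac\eta4 .$$

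Let $\zeta_U$ be the indicator of $[0,1]\setminus\bigcup_l[x'_l,x_l]$. It is supported on $\Omega=[0,\frac12]\cup[\frac12+\frac\eta4,1]$, and

$$\int_{1/2}^1\zeta_U(x)\,dx=1-x_1=\widetilde F(U).\tag{7}$$

**Its moments.** For $m\ge1$,

$$m\int_0^1x^{m-1}\zeta_U(x)\,dx=1-\operatorname{tr}D_U^m+\operatorname{tr}\big((D_U-D_U\Pi)^m\big).$$

Expand the last trace according to the set $J\subseteq\{1,\dots,m\}$ of factors containing $\Pi$. The empty set cancels $\operatorname{tr}D_U^m$. A nonempty $J$ with cyclic gaps $n_1,\dots,n_{|J|}$, which sum to $m$, contributes

$$(-1)^{|J|}\prod_i\langle1,D_U^{n_i}1\rangle .$$

Since $D_U=\int_0^\infty e^{-t}e^{-tL_U}dt$, the number $\langle1,D_U^n1\rangle$ is the probability that $n$ consecutive runs from $\pi$ avoid $U$. The product is therefore the probability that an $m$-run set $\mathcal R_J$ avoids $U$. As $\sum_{J\ne\varnothing}(-1)^{|J|+1}=1$, we obtain

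$$m\int_0^1x^{m-1}\zeta_U(x)\,dx=\sum_{J\ne\varnothing}(-1)^{|J|+1}\Pr(\mathcal R_J\cap U\ne\varnothing).\tag{8}$$

The case $m=1$ gives $\int\zeta_U=b(U)\le b$.

**The series.** Put $P_0=0$ and $P_n(x)=\Pr\big(\mathrm{Bin}(n,x)\ge n(\frac12+\frac\eta8)\big)$. Hoeffding's inequality gives $|P_n-\mathbf 1_{(1/2,1]}|\le e^{-\beta n}$ on $\Omega$. The polynomial $P_n$ has degree at most $n$, and the absolute values of its coefficients sum to at most $3^n$. Define

$$\Theta_n(U)=\int_0^1(P_n-P_{n-1})\,\zeta_U .$$

Equation (7) gives $\sum_n\Theta_n=\widetilde F$, and $\int\zeta_U\le b$ gives (i). Expanding by (8) gives (ii), with $\sum_lm_l|c_l|\le2\cdot3^n\cdot2^{n+1}$. ∎

### A.5 Analytic continuation

For $v\in[0,1]^W$, let $\Phi(z)$ and $\Phi_n(z)$ be the multilinear extensions of $\widetilde F$ and $\Theta_n$, evaluated at the point $(1-e^{-zv_j})_{j\in W}$. These are entire functions with $\Phi=\sum_n\Phi_n$. For real $z\ge0$, they are averages over a random subset of $W$. If $\theta_U$ are the Möbius coefficients of $\widetilde F$, then

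$$\Phi(z)=\sum_{U\subseteq W}\theta_U\prod_{j\in U}(1-e^{-zv_j}),\qquad \Phi_n(z)=\sum_lc_l\,\mathbb E\big[1-e^{-zv(\mathcal R_l)}\big].\tag{9}$$

**Lemma 12.** *If $v$ is tame, then $|\widehat G_v(W)-\Phi(z_0)|\le\varepsilon F(W)/8$.*

*Proof.* **A half-plane bound.** An $m$-run set meets $W$ with probability at most $mb$. Condition on the first visit to $W$. By Lemma 10(a), the rest of that run and each later run contribute a factor at most $2$ to the exponential moment. For $\operatorname{Re}z\ge-\kappa$, this gives

$$\big|\mathbb E[1-e^{-zv(\mathcal R_l)}]\big|\le2\,\mathbb E\big[e^{\kappa v(\mathcal R_l)};\ \mathcal R_l\cap W\ne\varnothing\big]\le2m_lb\,2^{m_l}.$$

Hence $|\Phi_n|\le16\cdot12^nb\le16e^{3n}b$ on this half-plane. On $[0,\infty)$, Lemma 11(i) gives $|\Phi_n|\le4e^{-\beta n}b$.

**Interpolation.** The map $\omega\mapsto\kappa(\cosh\omega-1)$ sends the strip $|\operatorname{Im}\omega|\le\pi/2$ into the half-plane, and the real line onto $[0,\infty)$. For $|\operatorname{Im}\omega|\le\pi\beta/16$, Hadamard's three-lines theorem gives

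$$|\Phi_n(\kappa(\cosh\omega-1))|\le16b\exp\Big(-\beta n\big(1-\tfrac\beta8\big)+\tfrac{3\beta n}8\Big)\le16be^{-\beta n/2}.$$

The map $\frac\beta4\operatorname{artanh}$ sends the unit disc into this narrower strip. Summing over $n$,

$$|\Phi(z(\xi))|\le32b/\beta\le64F(W)/\beta\qquad(|\xi|<1).$$

**Truncation.** Write $\xi_0=\tanh(4\omega_0/\beta)$, where $\omega_0>0$ and $\cosh\omega_0=1+2Tz_0$. Then $e^{\omega_0}\le6z_0T$. Since $\tanh x\le1-e^{-2x}$ for $x\ge0$, we have $\xi_0\le1-1/\Lambda$.

Because $z(\xi)=O(\xi^2)$, terms of (9) with $|U|>d$ do not affect the degree-$2d$ Taylor polynomial of $\Phi(z(\xi))$. Cauchy's estimates give

$$\Big|\Phi(z_0)-\sum_{|U|\le d}\rho_U(v)\theta_U\Big|\le\frac{64}\beta\Lambda e^{-2d/\Lambda}F(W).$$

**Answer errors.** We have $|\widehat\theta_U-\theta_U|\le2^{|U|+1}\delta F(W)$. On the disc, $|1-e^{-v_jz(\xi)}|\le3$, so

$$\Big|\sum_{|U|\le d}(\widehat\theta_U-\theta_U)\prod_{j\in U}(1-e^{-v_jz(\xi)})\Big|\le2\delta(7k)^dF(W)\le2(7/8)^dF(W).$$

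By Cauchy's estimates, any Taylor polynomial of this sum is at most $\Lambda$ times that bound at $\xi_0$.

Finally, $d\ge\Lambda^2$ and $\Lambda\ge2400/(\beta\varepsilon)$. The total error is at most

$$\big(\Lambda^2e^{-2\Lambda}+2\Lambda(7/8)^{\Lambda^2}\big)F(W)\le F(W)/\Lambda\le\varepsilon F(W)/8.\qquad∎$$

### A.6 Proof of the recovery theorem

**Lemma 13.** *For the fixed set $W$, we have $|\mathrm{Est}(W)-F(W)|\le\varepsilon F(W)$.*

*Proof.* By (2), $y_{\{j\}}$ and $b(j)$ are within a factor $4$ of each other for all $j\in W$.

**Upper bound.** Let $w$ be admissible. Lemma 9 gives $\mu^\top G\mu\le2\cdot10^4\eta^{-2}|\mu|$. Put $Z=\{i\in W:4(G\mu)_i>T\}$. By Markov's inequality,

$$\mu(Z)\le4\mu^\top G\mu/T\le|\mu|/z_0^2 .$$

Since $p_w\le4G\mu$, zeroing $w$ on $Z$ gives a tame trimming $v$. Monotonicity of $\widetilde F$ gives $\Phi(z_0)\le\widetilde F(W)$. By Lemma 12, before clipping,

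$$Y(W)\le\widetilde F(W)+\varepsilon F(W)/8 .$$

**Lower bound.** Round the weights $w^*$ of Lemma 10(b) down to the grid, and call the result $w$. Then $|\mu|\le4b\le4$ and $G\mu\le4$ entrywise. By Lemma 9, $w$ is admissible.

Let $v$ be any trimming of $w$. It is tame because $v\le w^*$. Accounting for rounding and trimming,

$$\sum_j(w_j^*-v_j)b(j)\le\frac{kb}N+\frac{4|\mu|}{z_0^2}\le\frac{17b}{z_0^2}.$$

Use $e^{-z_0v(\mathcal R)}\le e^{-z_0w^*(\mathcal R)}+z_0(w^*-v)(\mathcal R)$ and Lemma 10(b) to get

$$\mathbb E_\pi\big[e^{-z_0v(\mathcal R)};\ \mathcal R\cap W\ne\varnothing\big]\le18b/z_0 .$$

The left side is the probability that a stationary run meets $W$ but misses the random subset at intensity $z_0$. For an $m$-run set, that probability is at most $m$ times as large. The two parts of Lemma 11 now give

$$|\Theta_n(W)-\Phi_n(z_0)|\le72b\min\{6^n/z_0,\ e^{-\beta n}\}\le72b\,z_0^{-\beta/4}e^{-\beta n/2}.$$

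The last step takes the geometric mean with weights $\beta/4$ and $1-\beta/4$. Summing over $n$,

$$|\widetilde F(W)-\Phi(z_0)|\le\frac{288}\beta z_0^{-\beta/4}F(W)\le\frac{\varepsilon F(W)}8 .$$

This holds for every trimming of $w$. Lemma 12 therefore gives $Y(W)\ge\widetilde F(W)-\varepsilon F(W)/4$.

Clipping to $[0,\frac12]$ cannot increase the error, and $x\mapsto x/(1-x)$ is $4$-Lipschitz on that interval. ∎

**Proof of Theorem 1.** The bounds on $d$ and on the number of calls follow from the definitions. By Lemma 13 and the accuracy of the direct queries, $\mathrm{Est}$ has relative error at most $\varepsilon$ on every feasible set whose drop is at most $1-\eta$.

Suppose first that $F(B)\le1-\eta$. By monotonicity, $\max_{W\subseteq B}\mathrm{Est}(W)$ lies within $(1\pm\varepsilon)F(B)$. Capping both quantities at $1-\alpha$ preserves this relative error.

Now suppose that $F(B)>1-\eta$, so $F_\alpha(B)=1-\alpha$. It suffices to find one subset of $B$ whose estimate is at least $(1-\varepsilon)(1-\alpha)$. Take a minimal $W\subseteq B$ with $F(W)>1-\eta$. If some $i\in W$ has $F(W\setminus\{i\})\ge1-2\eta=1-\alpha$, then $W\setminus\{i\}$ is such a subset.

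Otherwise, choose $t$ with $e^{\eta t}=1/\eta$. By (1), every $i\in W$ satisfies

$$\Pr\nolimits_\pi(\sigma_{W\setminus\{i\}}>t\ge\sigma_W)\ge2\eta e^{-(1-2\eta)t}-e^{-(1-\eta)t}=e^{-(1-\eta)t}\ge e^{-t}.$$

These events are disjoint, so $|W|\le e^t=\eta^{-1/\eta}\le d$. Thus $W$ was queried directly, and $\mathrm{Est}(W)\ge e^{-\delta}(1-\eta)$ is large enough. ∎

**Proof of Corollary 2.** For an optimal $B^\star$,

$$F(\widehat B)\ge\frac{\widehat F(\widehat B)}{1+\varepsilon}\ge\frac{\widehat F(B^\star)}{1+\varepsilon}\ge\frac{1-\varepsilon}{1+\varepsilon}F_\alpha(B^\star).\qquad∎$$

### A.7 Proof of the outside bound

The case $\Sigma=0$ is immediate. Otherwise, choose $q$ with $q/(1+q)=\sqrt\Sigma$, and let $U=\bigcup_lU_l$. Subadditivity and (2) give

$$b_q(U)\le\frac{1+q}q\,\Sigma=\sqrt\Sigma<1 .$$

Hence $F(U)$ is finite, and $F(U)/(q+F(U))\le\sqrt\Sigma$ by (2). Rearranging gives $F(U)\le\Sigma/(1-\sqrt\Sigma)^2$. ∎

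### A.8 Proofs of the limits

**Proposition 5.** Take $\gamma=1$. Give each candidate a private partner node. The edge from candidate $1$ to its partner has weight $1+\alpha$. For a hidden set $Z\subseteq S\setminus\{1\}$ of size $k-1$, the partner edges have weight $\alpha$. All other weights are zero. The gap is $1$, and

$$F(U)=\mathbf 1\{1\in U\}\big(1+\alpha\mathbf 1\{Z\subseteq U\}\big).$$

Only the feasible set $Z\cup\{1\}$ has value above $1$. Every other feasible query returns $\mathbf 1\{1\in U\}$. A deterministic algorithm with $q$ calls therefore succeeds for at most $q+1$ choices of $Z$. Averaging over a uniform $Z$ proves the claim for randomized algorithms. ∎

**Proposition 6.** Take $\gamma=1$ and a chain on $\{0,1,\dots,k\}$ with $S=\{1,\dots,k\}$. Its rates are $a/k$ from $0$ to each candidate, $1$ from each candidate to $0$, and $M$ between any two candidates. It is reversible, and $\pi$ does not depend on $M$. The eigenvalues of $L$ are $0$, $1+a$, and $1+Mk$. For large $c'$, the matrix

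$$A=c'I-\operatorname{diag}(\pi)^{1/2}L\operatorname{diag}(\pi)^{-1/2}$$

is a $1$-network whose eigendrops are the least eigenvalues of $L_U$.

The test function $\mathbf 1_{\{0\}}$ gives $F(U)\le a$. For nonempty $U$, a unit ground state vanishes at one candidate and has energy at most $a$. As $M\to\infty$, it therefore tends to zero at every candidate, and $F(U)\to a$. So $F$ tends to $a\cdot\mathrm{OR}$.

Nisan and Szegedy (1994) proved that any polynomial within $\frac13$ of $\mathrm{OR}$ on $\{0,1\}^k$ has degree at least $c\sqrt k$. Taking $M$ large finishes the proof. ∎

**Proposition 7.** Take $\gamma=4$ and $r=100d$. Let $\nu$ be a positive measure with atoms at the points $x_l=l/(d+1)$ for $0\le l\le d+1$. Put $g_\nu(\lambda)=\int d\nu(x)/(\lambda-x)$.

The Jacobi matrix of $\nu/|\nu|$ is a weighted path with loops. Its entries are nonnegative, and its spectral measure at the first node is $\nu/|\nu|$. Take $r$ copies, and join a hub to each first node with weight $\sqrt{|\nu|/r}$. The first nodes form $S$. Deleting the hub shows by interlacing that $\lambda_2\le1$. After $j<r$ candidates are deleted, the top eigenvalue is the unique root $\lambda^{(j)}>1$ of

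$$\lambda=(1-j/r)\,g_\nu(\lambda).$$

First let $\nu$ be uniform with total mass $25$. From $25/\lambda\le g_\nu\le25/(\lambda-1)$ we get

$$\lambda^{(0)}\ge5,\qquad\lambda^{(j)}\in[4.97,5.525]\ \ (j\le d),\qquad\lambda^*:=\lambda^{(r/2)}\in[3.535,4.08].$$

So the gap is at least $4$, and a set $B$ of $r/2$ candidates has drop at most $1.99$.

Now define $\nu'$ by partial fractions from

$$g_{\nu'}(\lambda)=g_\nu(\lambda)+t\,\frac{\prod_{j=0}^d(\lambda-\lambda^{(j)})}{\prod_{l=0}^{d+1}(\lambda-x_l)},\qquad t=100^{-d-1}.$$

The atom at $x_l$ changes by at most

$$\frac{t\,6^{d+1}(d+1)^{d+1}}{l!\,(d+1-l)!}\le t(12e)^{d+1}\le3^{-d-1}.$$

Hence $\nu'$ is positive, with mass in $[24,26]$. The roots $\lambda^{(0)},\dots,\lambda^{(d)}$ are unchanged. The second network thus also has gap at least $4$ and gives the same answers up to order $d$.

At $\lambda^*$, the difference $|g_{\nu'}-g_\nu|$ lies between $t5^{-d-2}$ and $t$. The function $\lambda-g_{\nu'}(\lambda)/2$ has its root in $[3,\infty)$, where its derivative lies in $[1,5]$. The two drops of $B$ therefore differ by at least $10\cdot500^{-d-2}$ and at most $t$. Both are at most $2=\gamma/2$, so any common prediction has relative error at least $500^{-d-2}$ for one of them. ∎
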